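# Occam's Razor Beyond the PAC Framework: Universal Rates and Partial Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization fails both in universal learning and in the learning of partial concepts. We ask whether Occam's razor repairs it: fix an order on hypotheses, possibly outside the class, and return the first one that fits the sample. We consider realizable learning on countable domains.

**a)** For total classes with finitely many labels, a fixed order attains the optimal universal rate up to a logarithm.

**b)** For partial classes the principle fails. We give a binary class of VC dimension one on which every fixed order, every penalized empirical risk minimizer and every Gibbs posterior has worst-case error at least $1/5$ at all sample sizes, and has arbitrarily slow universal rates.

**c)** The principle is restored by drawing the order *at random* before seeing the data. Every total or partial class of DS dimension $d$, with countably many labels, has a random order whose first consistent hypothesis has expected error $O(\frac dn\log(2+\frac nd))$. This bound is tight, and it extends to universal rates.

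## 1 Introduction

The classical theory of classification says both what can be learned and how to learn it. When the number of labels is finite, a class is PAC learnable exactly when its Natarajan dimension is finite, and then any consistent member of the class generalizes [BEHW89, Nat89]. The second statement is the principle of empirical risk minimization (ERM).

**Two Theories Without ERM.** Universal learning [BHM+21] allows the constants in an error bound to depend on the distribution. Partial concepts [AHHM21] may be undefined at some points, and so can express assumptions such as a margin. Kalavasis, Velegkas and Karbasi [KVK22] developed both theories for multiple labels. They pointed out that ERM is inadequate in both, that both rely on the one-inclusion graph instead, and they asked for principled algorithms to take the place of ERM.

**Towards a Common Principle.** The natural candidate is to prefer some hypotheses to others. Structural risk minimization, minimum description length and posterior sampling all do this, and the preferred hypotheses need not belong to the class.

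**Observation 1.** *A badly chosen ERM can have arbitrarily slow universal rates on an easy class. Does a well-chosen preference recover fast rates?*

**Observation 2.** *Some learnable partial classes have no extension to a total class of finite dimension, so uniform convergence over such an extension is unavailable. Can a preference among hypotheses still learn them?*

We find that the two failures of ERM are different. A fixed preference cures the first, up to a logarithm. The second requires a random preference.

### 1.1 The Learning Problem and the Learning Rules

The domain $\mathcal X$ and the label set $\mathcal Y\supseteq\{0,1\}$ are countable. A class is a set $\mathcal H\subseteq(\mathcal Y\cup\{\star\})^{\mathcal X}$, and it is *total* if $\star$ is never used. A function $h$ *fits* an example $(x,y)\in\mathcal X\times\mathcal Y$ if $h(x)=y$.

A finite sample is *realizable* if some $h\in\mathcal H$ fits all of it. A distribution $P$ is realizable if every finite subset of its support is. Equivalently, $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$, where $\mathrm{er}(h)=P\{(x,y):h(x)\ne y\}$. We write $\hat h_n$ for the output of a learner on $n$ independent examples from $P$.

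**Definition 1 (Occam rules).** An *Occam rule* is given by a linearly ordered family of hypotheses. It returns the first hypothesis that fits the sample, which must exist for every realizable sample. In a *random Occam rule*, the ordered family is drawn independently of the data, from a law that depends on neither $P$ nor $n$.

Our impossibility result covers a larger collection of learners.

**Definition 2 (Penalized and Gibbs rules).** Take any family of hypotheses, with values in any set. Take any loss $\ell(h,z)\in[0,\infty]$ that vanishes whenever $h$ fits $z$.

- A *penalized rule* minimizes $\psi(h)+\sum_i\ell(h,z_i)$ for a real-valued penalty $\psi$, and breaks ties by a fixed linear order.
- A *Gibbs rule* samples from the measure proportional to $\exp(-\sum_i\ell(h,z_i))\,\pi(dh)$ for a prior $\pi$.

On realizable samples, the minimum must be attained and finite, and the normalizing constant must be positive. The hypotheses, loss, penalty and prior may all change with $n$.

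With $\ell=\infty$ on mistakes and $\psi=0$, these are Occam rules and posterior sampling respectively.

### 1.2 Universal Multiclass Learning: Our Results

For total classes with finitely many labels, [KVK22] proved the following trichotomy. The optimal rate is exponential if there is no infinite Littlestone tree, arbitrarily slow if there is an infinite Natarajan–Littlestone (NL) tree, and $1/n$ otherwise. The trees are defined in Section 1.4. Our first result is a short argument showing that fixed orders nearly match these rates.

**Theorem 1.**

1. *If a total or partial class has no infinite Littlestone tree, then some Occam rule satisfies $\mathbf E[\mathrm{er}(\hat h_n)]\le C_Pe^{-c_Pn}$ for every realizable $P$.*
2. *If a total class with finitely many labels has no infinite NL tree, then some Occam rule satisfies $\mathbf E[\mathrm{er}(\hat h_n)]\le C_P\log(n+1)/n$ for every realizable $P$.*

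### 1.3 Partial Multiclass Learning: Our Results

For partial concepts, no fixed preference works in general.

**Theorem 2 (Fixed preferences fail).** *There is a class $\mathcal H^\ast\subseteq\{0,1,\star\}^{\mathbb N}$ of VC dimension one, learnable with expected error at most $1/(n+1)$, on which every penalized rule and every Gibbs rule satisfies the following.*

1. *For every $n$, some realizable $P$ has $\mathbf E[\mathrm{er}(\hat h_n)]\ge1/5$.*
2. *For every $R(n)\to0$, some realizable $P$ has $\mathbf E[\mathrm{er}(\hat h_n)]\ge R(n)$ for infinitely many $n$.*

*The same holds for a total class of DS dimension one with countably many labels.*

A random preference, in contrast, learns every PAC learnable class.

**Theorem 3 (Random preferences succeed).** *Let $\mathcal H$ be a total or partial class.*

1. *If $\mathrm{DS}(\mathcal H)\le d$ with $d\ge1$, then some random Occam rule satisfies, for all $n\geq 1$ and all realizable $P$,*
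$$\mathbf E[\mathrm{er}(\hat h_n)]\le C\,\frac dn\log\Big(2+\frac nd\Big),$$
*where $C$ is an absolute constant.*
2. *If $\mathcal H$ has no infinite DSL tree, or has finitely many labels and no infinite NL tree, then some random Occam rule satisfies $\mathbf E[\mathrm{er}(\hat h_n)]\le C_P\log(n+1)/n$ for every realizable $P$.*

*In both cases the hypotheses are total functions $\mathcal X\to\mathcal Y$.*

The first bound is the classical guarantee of ERM for total binary classes. Its logarithm cannot be removed.

**Theorem 4 (Tightness).** *There is an absolute constant $c>0$ for which the following hold.*

1. *For every $d\ge1$ there is a binary partial class of VC dimension $d$ such that, for every $n\ge128d$, every random Occam rule has expected error at least $c\frac dn\log\frac nd$ on some realizable $P$.*
2. *For every random Occam rule for $\mathcal H^\ast$, some realizable $P$ has $\mathbf E[\mathrm{er}(\hat h_n)]\ge c\log(n)/n$ for infinitely many $n$.*

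Thus one class separates three kinds of learner, in both the PAC and the universal setting. On $\mathcal H^\ast$, an unrestricted learner attains $1/n$, the best random order attains exactly $\log(n)/n$, and a fixed order or prior attains no rate.

### 1.4 Preliminaries and Related Work

#### 1.4.1 Preliminaries

A *pseudo-cube* is a finite nonempty set $B\subseteq\mathcal Y^t$ such that, for each member of $B$ and each coordinate, another member differs from it in exactly that coordinate. The dimension $\mathrm{DS}(\mathcal H)$ is the supremum of the $t$ for which some $t$ points carry a pseudo-cube of realizable labelings [DS14]. The Natarajan dimension allows only products of two-element sets. For binary labels both equal the VC dimension.

In an *infinite DSL tree* [HMZ23], each node at depth $t=1,2,\dots$ holds $t$ points and a pseudo-cube on them. The node has one child for each member of the pseudo-cube, and every finite path from the root spells a realizable sample. In an *NL tree* the pseudo-cubes are products of two-element sets. In a *Littlestone tree* every node holds one point and two labels.

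We use three known results.

**Fact 1** ([Pab26], with the one-inclusion predictor [HLW94, DS14]). *If $\mathrm{DS}(\mathcal H)\le d$, then some deterministic learner has expected error at most $d/(n+1)$ on every realizable distribution.*

The cited result bounds the number of leave-one-out mistakes by $d$ for total classes. For a partial class, apply it to the realizable labelings of the $n+1$ points at hand, as in [AHHM21, KVK22].

**Fact 2** ([Nat89, BEHW89, DS14]). *Suppose $\mathcal Y$ is finite. Then finite Natarajan dimension implies finite DS dimension. Moreover, a learner that fits its sample, and whose outputs lie in a fixed finite union of total classes of finite Natarajan dimension, has expected error $O(\log(n+1)/n)$.*

**Fact 3** (Structural Ramsey theorem [NR77, AH78]). *Consider finite linearly ordered sets whose pairs are each given one of four types. For every such structure $U$ and all integers $a,b$, there is such a structure $V$ with the following property. For every $b$-coloring of the subsets of $V$ of size at most $a$, there is a copy of $U$ in $V$ in which isomorphic subsets of size at most $a$ have equal colors.*

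#### 1.4.2 Related Work

The closest negative result is due to Alon, Hanneke, Holzman and Moran [AHHM21]. They give a learnable partial class such that, for every total hypothesis space, *some* ERM fails. This leaves open whether a well-chosen order succeeds. Daniely and Shalev-Shwartz [DS14] rule out proper multiclass learners, whereas Theorem 2 allows arbitrary hypotheses. Further obstructions to extending partial classes appear in [BKT26].

The closest positive result is due to Asilis, Devic, Dughmi, Sharan and Teng [ADD+24]. They obtain near-optimal multiclass learners from regularizers that depend on the test point and on the unlabeled sample. The order in Theorem 3 depends on neither, but it is random and improper. The universal rates of worst-case ERM were classified in [HX24].

Several of our tools are borrowed. Theorem 1 combines a Cantor–Bendixson argument with learning by enumeration [Gol67] and nonuniform learning [BI94]. Making a learner homogeneous by Ramsey theory follows [ALMM19, LM20]. Boosting by resampling was analyzed as a stable randomized compression scheme in [dCLR25], and exponential clocks are a standard way to couple weighted samples. The relation between errors and essential examples in Section 6 is the sampling lemma of [GW01]. Replacing $\star$ by private labels follows [DS14, Pab24].

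### 1.5 Summary of Technical Contributions

There are two main new arguments. The first shows that an accurate Gibbs rule forces its normalizing constant to increase from one sample to another, and then arranges such samples in a cycle. It needs no bound on the complexity of the prior.

The second converts any adaptive sampling procedure into a single order on total hypotheses. The difficulty is that a compression scheme can name examples of its sample, while an order is chosen before the sample exists.

### 1.6 Future Directions

We do not know whether the logarithm in Theorem 1(2) is necessary, since Theorem 4 does not cover total classes with finitely many labels. We also leave uncountable domains open. Our random order uses independent randomness at each point, which raises questions of joint measurability there.

## 2 Technical Overview & Proof Sketches

### 2.1 Technical Overview of the Impossibility Result

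In $\mathcal H^\ast$, for every two points one of them states the label of the other. A learner can therefore predict by consulting any training point that speaks about the test point.

Suppose that a Gibbs rule does this well. Take a set $W$ and, for each of exponentially many labelings of $W$, a sample that states this labeling. The prior must give weight to hypotheses correlated with each labeling. A single hypothesis correlates with an exponentially small fraction of them, so the total weight is large. All these hypotheses fit one of polynomially many small samples inside $W$. Hence one of those small samples has a larger normalizing constant than the smallest one we started from. A cyclic arrangement of sets $W$ makes this impossible.

### 2.2 Technical Overview of Random Orders

Boosting finds a consistent classifier after picking $O(d\log(2+n/d))$ examples. We make each pick by a race of exponential clocks, and name hypotheses by possible sequences of winners.

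A name may contain examples outside the sample, and such a hypothesis could overfit. We prevent this by preferring names whose winners are *slow*, and by making each hypothesis wrong on every example that would have beaten one of its winners. The sample then refutes every name preferred to its own. Removing an example matters only if it occurs in the name or in a short list of corrections, which gives a leave-one-out bound.

## 3 Fixed Orders and Universal Rates: The Proof of Theorem 1

Let $\overline{\mathcal H}$ be the set of partial concepts $h$ such that every finite sample fitted by $h$ is realizable. The support of a realizable distribution is the graph of a member of $\overline{\mathcal H}$.

**Lemma 1.** *If $\mathcal H$ has no infinite DSL tree, then $\overline{\mathcal H}$ is a countable union of classes of finite DS dimension. The same holds for NL trees with finite Natarajan dimension, and for Littlestone trees with dimension zero.*

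*Proof.* Call a class *small* if it is a countable union of the required kind. For a class $\mathcal K$, let $\mathcal K_S$ denote the members that fit the finite sample $S$. Remove from $\overline{\mathcal H}$ every small set of the form $\overline{\mathcal H}_S$, and call the remainder $\mathcal K$. There are countably many finite samples, so the removed part is small.

Suppose $\mathcal K\neq\emptyset$. Whenever $\mathcal K_S$ is nonempty it is not small, because otherwise $\overline{\mathcal H}_S$ would be small and would have been removed. In the DSL case, $\mathcal K_S$ therefore realizes pseudo-cubes of every dimension. Each member of such a pseudo-cube extends $S$ to a sample $S'$ with $\mathcal K_{S'}\ne\emptyset$. Starting from $S=\emptyset$, this builds an infinite DSL tree, a contradiction. The other two cases are identical. ∎

*Proof of Theorem 1.* (1) In a class of dimension zero, no point receives two different labels. So one total function extends all its members. Lemma 1 gives total functions $f_1,f_2,\dots$ such that every member of $\overline{\mathcal H}$ extends to one of them. Order them by index. If $f_j$ is the first with zero error under $P$, the expected error is at most $\sum_{i<j}(1-\mathrm{er}(f_i))^n$.

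(2) Write $\overline{\mathcal H}=\bigcup_j\mathcal K_j$ with each $\mathcal K_j$ of finite Natarajan dimension. Choose a countable set $\mathcal D_j$ of total members of $\mathcal K_j$ that fits every finite sample fitted by some total member of $\mathcal K_j$. Enumerate each $\mathcal D_j$, and place all of $\mathcal D_j$ before $\mathcal D_{j+1}$. This is a well-order.

Since $\mathcal H$ is total and $\mathcal Y^{\mathcal X}$ is compact, some total member of $\overline{\mathcal H}$ fits the whole support of $P$. If it lies in $\mathcal K_j$, the rule always returns a member of $\mathcal D_1\cup\dots\cup\mathcal D_j$. Fact 2 completes the proof. ∎

## 4 Fixed Preferences and Partial Concepts: The Proof of Theorem 2

### 4.1 The Class

A *network* is a set in which each pair $\{u,v\}$ carries exactly one of four *claims*: "$u$ says that $v$ has label $b$" or "$v$ says that $u$ has label $b$", where $b\in\{0,1\}$. Linearly ordered finite networks are exactly the structures of Fact 3.

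Fix a network on $\mathbb N$ with the following extension property. For every finite $F$ and every prescription of claims between a new point and the points of $F$, some point outside $F$ follows the prescription. Independent uniform claims give such a network almost surely.

Let $\mathcal H^\ast$ consist of the finitely supported partial concepts under which every claim between two points of the support is true.

On any two points, one label is forced when both are in the support. So the VC dimension is one. Consider the learner that repeats a label it has seen, and otherwise follows any training point that speaks about the test point. Among any set of distinct points, at most one is spoken about by none of the others. By exchangeability, the expected error is at most $1/(n+1)$.

For a finite realizable $S_0$, let $X(S_0)$ be the set of points that state the true label of every point of $S_0$. By the extension property, $X(S_0)$ contains a copy of every finite network. If $S$ is realizable and its points lie in $X(S_0)$, then $S_0\cup S$ is realizable.

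### 4.2 A Hard Finite Distribution

**Lemma 2.** *Let $X'\subseteq\mathbb N$ contain a copy of every finite network. Let $A_1,\dots,A_q$ be penalized or Gibbs rules, defined on realizable samples in $X'$ of sizes $m_1,\dots,m_q$. Let $\lambda$ be a probability vector. There is a finite realizable $S$ with points in $X'$ such that, under the uniform distribution on $S$,*
$$\sum_i\lambda_i\,\mathbf E[\mathrm{er}(A_i)]\ge1/5 .$$

*Proof.* Put $n=\max_im_i$, $N=10(n+1)^2$ and $\gamma=1/100$.

**Step 1: Words.** A word $(y_1,s_1)\cdots(y_t,s_t)$ over $\{0,1\}\times\{\text{left},\text{right}\}$ defines an ordered network on points $v_1,\dots,v_t$. Every later point says that $v_i$ has label $y_i$, and $v_i$ lies on side $s_i$ of all later points. The labeling $v_i\mapsto y_i$ is realizable. Deleting letters from the word corresponds to deleting points from the network.

**Step 2: Homogeneity.** Let $U$ be a finite ordered network containing all ordered networks with at most $N^\ast$ points. Here $N^\ast\ge N$ depends only on $n$, and is large enough for the networks built in Claim 1 below. Take $V$ from Fact 3, for subsets of size at most $n+1$ and for the number of colors used below, which is bounded in terms of $n$ and $q$. Embed $V$ in $X'$.

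We first reduce to Gibbs rules. On the finitely many samples in $V$, a penalized rule has finitely many outputs $h_1,h_2,\dots$, which we list in tie-breaking order. Give $h_j$ prior weight proportional to $\exp(-\beta^2\psi(h_j)-\beta j)$ and use the loss $\beta^2\ell$. As $\beta\to\infty$, this Gibbs rule converges to the penalized rule on all these samples. It therefore suffices to prove the bound $0.22$ for Gibbs rules, with $S$ inside $V$.

Color each subset of $V$ by the following table. For each rule $A_i$ such that the subset has size $m_i+1$, each choice of a test point in it, each realizable labeling of its other points, and each $y\in\{0,1\}$, record the probability that $A_i$ predicts $y$. Round these probabilities down to multiples of $\gamma$. From now on we work in a copy of $U$ in which isomorphic subsets have the same table.

**Step 3: One side is unpredictable.** Fix one of the rules, with sample size $m$. Fix words $O$ and $I$ of total length $m$. In a copy of the word $O\,(y,s)\,I$, train the rule on the examples of $O$ and $I$. Let $p(y,s)$ be the rounded probability that it predicts $y$ at the remaining point. This number does not depend on the copy.

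**Claim 1.** *For at least one side $s$, we have $p(0,s)+p(1,s)<1+\gamma$.*

*Proof of Claim 1.* If $I$ is empty, the network and the training labels do not depend on $y$, so the sum is at most $1$. Let $r=|I|\ge1$, and suppose that the sum is at least $1+\gamma$ for both sides.

*Gadgets.* For all large $K$ there is an ordered network on $K$ points in which every subset of size at least $\gamma K/2$ contains a copy of the network of $I$. This is trivial for $r=1$. For $r\ge2$, choose the claims at random. A subset of that size contains $\Omega(K^2)$ sets of size $r$ that pairwise share at most one point. Each of them is independently a copy with probability $4^{-\binom r2}$. A union bound over the $2^K$ subsets proves existence. Fix such a $K$ that also satisfies
$$(2K)^r e^{-\gamma^2K/8}<\gamma/2. \tag{1}$$

Replace each of the $K$ points by two adjacent twins, which inherit its claims with the other points. The claim between twins is arbitrary. Call the result a *gadget*. Enumerate the $J=2^K$ labelings of a gadget that give opposite labels to twins.

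Take $2J+1$ gadgets $W_0,\dots,W_{2J}$, indexed modulo $2J+1$. For $1\le j\le J$, let every point of $W_{i+j}$ state the $j$-th labeling of $W_i$. This specifies each claim between different gadgets exactly once.

Add one copy of $O$, and let all gadget points state its true labels. Place the gadgets in disjoint intervals between the left points and the right points of $O$. The size of this ordered network is bounded in terms of $n$, so it occurs in $U$.

*Normalizing constants.* Define
$$\mu(dh)=e^{-\sum_{z\in O}\ell(h,z)}\,\pi(dh),\qquad Z(T)=\int e^{-\sum_{z\in T}\ell(h,z)}\,\mu(dh),$$
where $T$ is a copy of $I$ inside a gadget, labeled as in $I$. The sample $O\cup T$ is realizable, so $Z(T)>0$. Let $\nu_T$ be the output distribution on $O\cup T$. The loss is nonnegative and vanishes on fitted examples. Hence, for every event $E$,
$$\mu(E)\ge Z(T)\,\nu_T(E)\qquad\text{and}\qquad \mu\{h\text{ fits }T\}\le Z(T). \tag{2}$$

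Let $Z_i$ be the maximum of $Z(T)$ over the copies $T$ in $W_i$. Choose $i$ for which $Z_i$ is smallest. Let $E_j$ be the set of hypotheses that agree with the $j$-th labeling of $W_i$ on at least $K+\gamma K/2$ points. We bound $\sum_j\mu(E_j)$ in two ways.

*Lower bound.* Let $T$ attain the maximum in $W_{i+j}$. The gadget $W_i$ lies on a single side $s$ of $T$. Take $x\in W_i$, with label $y$ in the $j$-th labeling. Then $O$, $x$ and $T$ form a copy of $O\,(y,s)\,I$.

Under $\nu_T$, the expected number of agreements with the $j$-th labeling is therefore at least $K(1+\gamma)$. This number never exceeds $2K$, so $\nu_T(E_j)\ge\gamma/2$. By (2),
$$\mu(E_j)\ge\frac\gamma2Z_{i+j}\ge\frac\gamma2Z_i. \tag{3}$$

*Upper bound.* Fix $h$ and choose $j$ uniformly. The numbers of agreements on the $K$ twin pairs are independent, lie in $[0,2]$, and have mean at most $1$. By Hoeffding's inequality, $h$ belongs to at most $Je^{-\gamma^2K/8}$ of the sets $E_j$.

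If $h$ belongs to some $E_j$, it takes both values $0$ and $1$ on at least $\gamma K/2$ twin pairs. Some $r$ of these pairs form a copy of the network of $I$. From each of them, choose the twin on which $h$ has the label required by $I$. Thus $h$ fits one of the at most $(2K)^r$ labeled copies of $I$ in $W_i$. By (2),
$$\sum_j\mu(E_j)\le Je^{-\gamma^2K/8}\,\mu\Big(\bigcup_jE_j\Big)\le Je^{-\gamma^2K/8}(2K)^rZ_i .$$
Together with (3), this contradicts (1). ∎

**Step 4: The distribution.** Choose a word of length $N$ uniformly, and let $S$ be a labeled copy of it in $U$. Draw $m$ training indices and one test index, independently of the word. They are distinct with probability at least $0.95$.

Condition on distinct indices and on the training letters. These letters form a word $O$ before the test index and a word $I$ after it. The test letter $(y,s)$ is still uniform. By Claim 1, the probability of a correct prediction is at most $(3+\gamma)/4+\gamma$, where the last term accounts for rounding.

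So each rule has expected error at least $0.95\cdot0.2375>0.22$, on average over the word. Some word achieves this bound for the $\lambda$-weighted average. ∎

### 4.3 Arbitrarily Slow Rates

*Proof of Theorem 2.* Part 1 is Lemma 2 with $q=1$.

For part 2, we construct finite blocks $S_t$ and numbers $1=r_1>r_2>\cdots$, and set
$$P=\sum_{t\ge1}(r_t-r_{t+1})\,\mathrm{Unif}(S_t). \tag{4}$$
Given $S_1,\dots,S_{t-1}$ and $r_t$, choose $n_t>n_{t-1}$ with $R(n_t)\le r_t/20$. Put $r_{t+1}=r_t/(2n_t)$. With probability at least $1/2$, a sample of size $n_t$ avoids all blocks after $t$. Condition on this event.

There are finitely many possibilities for the part of the sample in earlier blocks, and their probabilities do not depend on $S_t$. For each possibility, absorb its losses into the penalty or the prior. What remains is a penalized or Gibbs rule on the examples from block $t$.

Apply Lemma 2 to these rules, in $X(S_1\cup\dots\cup S_{t-1})$, to choose $S_t$. Whatever the later blocks are,
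$$\mathbf E[\mathrm{er}(\hat h_{n_t})]\ge\frac12\cdot\frac{r_t}2\cdot\frac15\ge R(n_t).$$
Every finite union of blocks is realizable, so $P$ is realizable.

Finally, make $\mathcal H^\ast$ total by replacing $\star$ in each concept with a label used by that concept alone. This needs countably many labels. A two-dimensional pseudo-cube cannot contain a private label, because that label determines the other coordinate. It cannot be binary either. So the DS dimension is one, and Fact 1 gives error at most $1/(n+1)$. The hard distributions remain realizable. ∎

**Remark 1.** Some link between the loss and the predictions is needed in Definition 2. Otherwise we could name hypotheses by finite samples, penalize the size of the name, and charge infinite loss for any example outside it. Every learner that depends only on the set of examples would then be a penalized rule.

## 5 Random Orders: The Proof of Theorem 3

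### 5.1 From Adaptive Sampling to an Order

A *transcript* is a finite sequence of examples. A *selection procedure* assigns to each transcript $\tau$ a classifier $g_\tau:\mathcal X\to\mathcal Y$ and weights $w_\tau:\mathcal X\times\mathcal Y\to[0,\infty)$. We require $w_\tau(z)>0$ whenever $g_\tau$ does not fit $z$.

The procedure runs on a finite set $S$, starting from the empty transcript. If $w_\tau$ vanishes on $S$, it stops, and then $g_\tau$ fits $S$. Otherwise it picks $z\in S$ with probability proportional to $w_\tau(z)$ and appends it to $\tau$.

**Lemma 3.** *Suppose a selection procedure stops almost surely on every finite realizable set. Then there is a random Occam rule with the following property, for all $n$ and all realizable $P$. If the expected number of picks is at most $\Lambda$ on every set of at most $n+1$ examples from the support of $P$, then*
$$\mathbf E[\mathrm{er}(\hat h_n)]\le\frac{2\Lambda}{n+1}.$$

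*Proof.* **The randomness.** Draw independent uniform *default labels* $c(x)\in\{0,1\}$. Call $(x,y)$ *visible* if $y\ne c(x)$. Also draw independent standard exponential variables $\xi_{i,z}$, one for each round $i$ and example $z$.

After a transcript $\sigma$ of length $i-1$, the *time* of $z$ is $\xi_{i,z}/w_\sigma(z)$, which is $\infty$ if the weight is zero. There are countably many transcripts and examples. So almost surely, after every transcript, all finite times are distinct. Picking the example of $S$ with the least time in each round implements the selection procedure.

**The hypotheses.** Consider all transcripts $\tau=(z_1,\dots,z_t)$ of visible examples in which each $z_i$ has a finite time $\theta_i$ after $(z_1,\dots,z_{i-1})$. Put $\theta_{t+1}=\infty$.

An example *undercuts* $\tau$ if it is visible and, for some $i\le t+1$, its time after $(z_1,\dots,z_{i-1})$ is less than $\theta_i$. For each such $\tau$ and each finite $F\subseteq\mathcal X$, define
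$$h_{\tau,F}(x)=\begin{cases}c(x)&\text{if }x\in F\text{ or }(x,g_\tau(x))\text{ undercuts }\tau,\\ g_\tau(x)&\text{otherwise.}\end{cases}$$
The example $(x,c(x))$ is never visible. Hence $h_{\tau,F}$ fits no example that undercuts $\tau$.

**The order.** Compare two transcripts at the first position where they differ, and prefer the one whose $\theta_i$ is larger. A transcript that has just ended has $\theta_i=\infty$ there. For equal transcripts, order the sets $F$ by a fixed linear order that extends inclusion. This orders the family $(h_{\tau,F})$ linearly, with no reference to a sample.

**Claim 2.** *Let $S$ be finite and realizable, and let $\tau$ be the final transcript of the run on the visible part of $S$. Let $F$ be the set of points of $S$ that $h_{\tau,\emptyset}$ mislabels. Then $h_{\tau,F}$ is the first hypothesis that fits $S$.*

*Proof of Claim 2.* No example of $S$ undercuts $\tau$, and $g_\tau$ fits the visible part of $S$. So $h_{\tau,\emptyset}$ fits the visible part too. All points of $F$ therefore carry their default labels, and $h_{\tau,F}$ fits $S$. If $h_{\tau,F'}$ fits $S$, then $F'\supseteq F$.

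Now let $\tau'$ be preferred to $\tau$, with the first difference at position $i$. Then $\theta_i<\theta'_i$. So the $i$-th pick of $\tau$ exists, belongs to $S$, and undercuts $\tau'$. No hypothesis $h_{\tau',F'}$ fits it. ∎

**The error.** Fix a set $S$ of at most $n+1$ examples from the support of $P$, with $\tau$ and $F$ as in Claim 2. Suppose an example is not in $\tau$ and its point is not in $F$. Deleting it changes neither $\tau$ nor $F$, so the rule still predicts it correctly. The number of leave-one-out mistakes is thus at most $|\tau|+|F|$. Conditioning on $c$ gives $\mathbf E|\tau|\le\Lambda$.

To bound $\mathbf E|F|$, fix $z=(x,y)\in S$. We may assume $y\in\{0,1\}$, since otherwise $z$ is visible and $x\notin F$. Let $B_z$ be the event that the final classifier $g$ of the run on the visible part of $S\setminus\{z\}$ does not fit $z$. This event is independent of $c(x)$.

If $x\in F$, then $B_z$ holds and $c(x)=y$. If $B_z$ holds and $c(x)\ne y$, then $z$ occurs in $\tau$, since otherwise the runs with and without $z$ would coincide. Therefore
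$$\Pr[x\in F]\le\tfrac12\Pr[B_z]\le\Pr[z\text{ occurs in }\tau].$$
Summing over $z$ gives $\mathbf E|F|\le\Lambda$.

In a sequence of $n+1$ draws from $P$, a repeated example causes no leave-one-out mistake. The lemma now follows by exchangeability. ∎

### 5.2 A Short Selection Procedure

**Lemma 4.** *If $\mathrm{DS}(\mathcal H)\le d$ with $d\geq1$, then some selection procedure makes $O(d\log(2+|S|/d))$ picks in expectation on every finite realizable $S$.*

*Proof.* Put $b=10d$. By Fact 1, some learner has expected error at most $1/10$ from $b$ examples. Extend it arbitrarily to unrealizable inputs. Stage $s=1,2,\dots$ of the procedure has two parts.

1. Make $b$ picks with weights $\omega_s(z)=4^{\#\{j<s\,:\,f_j\text{ does not fit }z\}}$. Let $f_s$ be the output of the learner on these picks. The weights are positive everywhere, so $g_\tau$ can be arbitrary in these rounds.
2. Run $b$ checking rounds. In each, $g_\tau$ is the plurality vote of $f_1,\dots,f_s$, corrected on the examples picked in the earlier checking rounds of this stage. The weight is $1$ on the examples that $g_\tau$ does not fit, and $0$ elsewhere.

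Let $\Omega_s=\sum_{z\in S}\omega_s(z)$. Given the past, the picks in the first part are independent draws from a realizable distribution. So the conditional expectation of $\Omega_{s+1}$ is at most $(1+3/10)\,\Omega_s$.

If the run survives stage $s$, the plurality vote errs on at least $b$ examples of $S$. Each of them is missed by at least $s/2$ voters, so $\Omega_{s+1}\ge b\,2^s$. By Markov's inequality, the run survives stage $s$ with probability at most $(|S|/b)\,0.65^s$.

The expected number of stages is therefore $O(\log(2+|S|/b))$, and each stage makes at most $2b$ picks. ∎

*Proof of Theorem 3.* Part 1 follows from Lemmas 3 and 4.

For part 2, Lemma 1 and Fact 2 give $\overline{\mathcal H}=\bigcup_{j\ge1}\mathcal K_j$ with each $\mathcal K_j$ of finite DS dimension. Interleave the procedures that Lemma 4 gives for these classes. Procedure $j$ acts in the rounds that are odd multiples of $2^{j-1}$, and sees only its own picks. The result is a selection procedure, which stops as soon as one of its components does.

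On a set $S$ realizable by $\mathcal K_j$, it makes at most $2^j(\Lambda_j+1)$ picks in expectation, where $\Lambda_j$ is the bound of Lemma 4 for $\mathcal K_j$. The support of a realizable $P$ is the graph of a member of a single $\mathcal K_j$. Lemma 3 gives the stated rate. ∎

## 6 The Logarithm Is Necessary: The Proof of Theorem 4

An Occam rule pays one leave-one-out mistake for each example on which its output depends. On $\mathcal H^\ast$, we show that an output depending on $a$ examples has error at least about $2^{-a-1}$.

**Lemma 5.** *Let $X'\subseteq\mathbb N$ contain a copy of every finite network, and fix $n$. There is a random finite realizable set $S$ in $X'$ with the following property. For any Occam rule, let $e_m$ be its expected error from $m$ examples under $\mathrm{Unif}(S)$, averaged over $S$. If $32/n\le p\le1/2$ and $m\sim\mathrm{Bin}(n,p)$, then*
$$\mathbf E\big[e_m\,\mathbf 1\{m\le3n/4\}\big]\ge\frac{\log_2(np)}{60\,np}.$$

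*Proof.* Put $M=2(n+1)^2$. Take a network $V\subseteq X'$ on $N$ points. All $o(\cdot)$ terms refer to $N\to\infty$ with $n$ fixed, and are uniform over Occam rules.

Any $i$ points split the remaining points into $4^i$ *cells*, according to the claims with those $i$ points. We choose $V$ so that:

- **(Q1)** For $i\le M$, every cell has $(4^{-i}+o(1))N$ points.
- **(Q2)** For every $B\subseteq V$, all but $o(N)$ points split $B$ into four parts of size $|B|/4+o(N)$.

A uniformly random network has both properties with high probability. Hoeffding's inequality and a union bound give (Q1). They also show that, for all $A,B\subseteq V$, each kind of claim occurs on $|A||B|/4+o(N^2)$ pairs of $A\times B$, which implies (Q2).

Let $S=(z_1,\dots,z_M)$ be a uniformly random realizable sequence with distinct points in $V$. It is exchangeable. An example $(x,y)$ extending $i$ given entries determines the set $D$ of entries that speak about $x$. Each of the $2^{i+1}$ pairs $(y,D)$ corresponds to one cell. By (Q1), all extensions have the same number of completions up to a factor $1+o(1)$. So, given any $i<M$ entries, another entry is uniform among their extensions up to a factor $1+o(1)$.

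**Essential examples.** Fix $16\le m\le n$. Let $h$ be the output on $z_1,\dots,z_m$, and let $f_m$ be the probability that $h$ does not fit $z_{m+1}$. Call $i\le m$ *essential* if the output $h_{-i}$ on the other $m-1$ examples does not fit $z_i$. If $i$ is not essential, then $h=h_{-i}$. By exchangeability, the number $a$ of essential indices satisfies $\mathbf E[a]=mf_{m-1}$.

For a cell $C$ of the $m$ training points, let $\rho(C)$ be the fraction of $C$ on which $h=1$. Fix $i$ and all training examples except $z_i$. This fixes $h_{-i}$. Apply (Q2) to the intersection of $\{h_{-i}=1\}$ with each cell of those $m-1$ points. The example $z_i$ is nearly uniform over $\Omega(N)$ choices, so its point is exceptional with probability $o(1)$.

Hence, with probability $1-o(1)$, any two cells that differ only at one inessential index have the same value of $\rho$ up to $o(1)$. Changing indices one at a time extends this to cells that differ at several inessential indices.

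For the test example, the pair $(y,D)$ is uniform up to $o(1)$. With probability $2^{-a}+o(1)$, the set $D$ contains no essential index. The cells of $(0,D)$ and $(1,D)$ differ only on $D$, so they then have nearly the same $\rho$. The conditional error is at least $1/2-o(1)$. By Jensen's inequality,
$$f_m\ge\tfrac12\mathbf E[2^{-a}]-o(1)\ge2^{-1-mf_{m-1}}-o(1).$$

If $f_{m-1}\le\log_2(m)/(2m)$, this gives $f_m\ge1/(2\sqrt m)-o(1)$. Since $\sqrt m\ge\log_2m$ for $m\ge16$, in all cases $f_{m-1}+f_m\ge\log_2(m)/(2m)-o(1)$.

Up to $n+1$ independent draws from $S$ are distinct with probability at least $3/4$. So for large $N$,
$$e_{m-1}+e_m\ge\frac{\log_2m}{4m}\qquad(16\le m\le n). \tag{5}$$

**Binomial sample sizes.** Let $b_m$ be the probabilities of $\mathrm{Bin}(n,p)$. The range $np/2\le m\le3np/2$ has probability at least $7/8$ by Chebyshev's inequality. On this range, $b_{m-1}\ge b_m/4$ and $16\le m\le 3n/4$. Summing (5) over the range,
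$$\sum_{m\le3n/4}b_me_m\ge\frac18\sum_{np/2\le m\le3np/2}b_m(e_{m-1}+e_m)\ge\frac18\cdot\frac78\cdot\frac{\log_2(np)}{6np}.$$
This proves the lemma. ∎

The law of $S$ in Lemma 5 does not depend on the rule, so the bound also holds on average for random Occam rules. We also use that restricting an order to the hypotheses that fit some given examples yields another Occam rule.

*Proof of Theorem 4.* (1) Take $d$ disjoint copies of $\mathbb N$ and one extra point $x_0$. The class consists of all concepts that label $x_0$ with $0$ and restrict to a member of $\mathcal H^\ast$ on each copy. Its VC dimension is $d$.

In each copy, independently draw a set $S_i$ from Lemma 5. Give mass $1/2$ to $(x_0,0)$, and spread mass $1/(2d)$ uniformly over each $S_i$.

Fix $i$ and condition on the training examples from the other copies. With probability at least $1/2$, the number $n'$ of remaining draws is at least $n/2$. The number $m$ of those that fall in $S_i$ is $\mathrm{Bin}(n',p)$, where $p=1/(d+1)$. Then
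$$32\le\frac n{4d}\le n'p\le\frac nd .$$
When $m\le3n'/4$, the example $(x_0,0)$ is seen. Restrict the order to the hypotheses that fit this example and the conditioned ones. Since (5) holds for all $16\le m\le n$, the bound of Lemma 5 applies with $n'$ in place of $n$. Summing over the copies, the expected error is at least
$$d\cdot\frac1{2d}\cdot\frac12\cdot\frac{\log_2(n/4d)}{60\,n/d}.$$
Some choice of $S_1,\dots,S_d$ attains this bound.

(2) We construct $P$ as in (4). Let $S_1$ be a single example and let $r_2=1/2$. For $t\ge2$, choose $n=n_t>n_{t-1}$ with $n\ge\max\{64/r_t,\,4/r_t^2\}$. Take it also so large that $\lfloor n/4\rfloor$ draws conditioned on the earlier blocks reveal all their examples with probability at least $1/2$. Put $r_{t+1}=r_t/(2n)$, and draw $S_t$ from Lemma 5 in $X(S_1\cup\dots\cup S_{t-1})$.

With probability at least $1/2$, no later block is sampled. Given this, the number $m$ of draws from $S_t$ is $\mathrm{Bin}(n,p)$ for some $p\in[r_t/2,r_t]$. In particular, $np\ge\max\{32,\sqrt n\}$.

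Given any $m\le3n/4$, all earlier examples are seen with probability at least $1/2$. Apply Lemma 5 to the order restricted to the hypotheses that fit those examples. For some choice of $S_t$,
$$\mathbf E[\mathrm{er}(\hat h_n)]\ge\frac{r_t}2\cdot\frac14\cdot\frac{\log_2(np)}{60\,np}\ge\frac{\log_2n}{960\,n}.$$
This holds at every $n_t$ for the single realizable distribution $P$. ∎

## References

- [AH78] F. Abramson, L. Harrington. Models without indiscernibles. *J. Symbolic Logic*, 1978.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- [ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- [ADD+24] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.
- [BI94] G. Benedek, A. Itai. Nonuniform learnability. *JCSS*, 1994.
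- [BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- [BKT26] R. Bourneuf, A. Kiladjian, S. Thomassé. Ramsey obstructions to disambiguation. arXiv:2609.16359.
- [BHM+21] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
- [dCLR25] A. da Cunha, K. G. Larsen, M. Ritzert. Boosting, voting classifiers and randomized sample compression schemes. *ALT*, 2025.
- [DS14] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- [GW01] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 1967.
- [HMZ23] S. Hanneke, S. Moran, Q. Zhang. Universal rates for multiclass learning. *COLT*, 2023.
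- [HX24] S. Hanneke, M. Xu. Universal rates of empirical risk minimization. *NeurIPS*, 2024.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- [KVK22] A. Kalavasis, G. Velegkas, A. Karbasi. Multiclass learnability beyond the PAC framework: universal rates and partial concept classes. arXiv:2210.02297.
- [LM20] R. Livni, S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.
- [Nat89] B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- [NR77] J. Nešetřil, V. Rödl. Partitions of finite relational and set systems. *JCTA*, 1977.
- [Pab24] C. Pabbaraju. Multiclass learnability does not imply sample compression. *ALT*, 2024.
- [Pab26] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
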